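\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Univ}{\mathcal{U}}
\newcommand{\Eta}{\mathcal{H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]

\title{Mixtures of Universal Mixtures: A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Solomonoff Induction averages over Solomonoff priors, yet defines the same class of priors as ordinary Solomonoff Induction.
This follows from a theorem of Young: the mixtures over any enumeration that contains every universal mixture are exactly the universal mixtures.
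The original proof uses a different construction for each inclusion.

We prove the equality in one step.
A class of mixtures is unchanged by averaging with entries of its own enumeration.
Each of the two classes being compared consists of entries of the other's enumeration, so averaging them together returns both.
The argument checks a single affine change of weights and builds no auxiliary enumeration.
\end{abstract}

\section{Introduction}
A Bayesian who cannot decide between priors may average over them, and may then ask whether this has produced a new kind of prior.
The question is natural for \textit{Solomonoff Induction}, or \textit{SolInd}~\citep{Solomonoff1964}, which offers a prior for each universal Turing machine.
\citet{Wood2013} identified these priors with the \textit{universal mixtures}, the positively weighted mixtures of all enumerable semimeasures.

\citet{Young2026} calls averaging over Solomonoff priors \textit{Hierarchical Solomonoff Induction}, or \textit{HSI}, and shows that it neither gains nor loses any prior.
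His Theorem 3.1 establishes this for every enumeration containing all universal mixtures.
One inclusion is proved by splicing two enumerations into a third, and the other by two successive changes of weights.

The two inclusions need not be separated, because the hypothesis conceals a symmetry.
Let $\nu$ be the given enumeration and let $\mu$ enumerate all enumerable semimeasures.
Then \textbf{each enumeration contains every mixture of the other}.
We show that any two enumerations in this position have the same mixtures, which gives Young's theorem in full.

\section{Setup}

\subsection{Preliminaries and Notation}
Let $\mathbb{N}=\{1,2,\dots\}$, let $\mathbb{B}^*$ be the set of finite binary strings, and let $\epsilon$ be the empty string.
A \textit{semimeasure} is a function $\rho:\mathbb{B}^*\to[0,1]$ with $\rho(x)\geq\rho(x0)+\rho(x1)$ for all $x$.
A real-valued function is \textit{lower-semicomputable}, or \textit{enumerable}, if it is the pointwise limit of a nondecreasing, uniformly computable sequence of rational-valued functions.
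The class of enumerable semimeasures is denoted $\M$.

An \textit{enumeration} is a sequence $\nu=\{\nu_i\}_{i\in\mathbb{N}}$ of semimeasures, with repetitions allowed, such that $(i,x)\mapsto\nu_i(x)$ is lower-semicomputable.\footnote{This effectiveness is implicit in \citet{Wood2013} and \citet{Young2026}, both of which use the fact that mixtures are enumerable. Section \ref{sec:applications} also treats sequences that are not effective.}
A \textit{weight function} is a lower-semicomputable $w:\mathbb{N}\to\mathbb{R}$ that is everywhere positive and has $\sum_i w(i)\leq1$.
The class of \textit{mixtures} over $\nu$ is
\[
\C_\nu := \Bigl\{\sum_i w(i)\nu_i : w\text{ is a weight function}\Bigr\}.
\]
We use the standard fact that
\begin{equation}
\label{eq:basic}
\emptyset\neq\C_\nu\subseteq\M.
\end{equation}
Indeed, $2^{-i}$ is a weight function, and mixing preserves the inequalities defining a semimeasure.
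If $w_s(i)$ and $\nu_{i,s}(x)$ are the approximations at stage $s$, taken to be nonnegative, then $\sum_{i\leq s}w_s(i)\nu_{i,s}(x)$ increases to the value of the mixture at $x$.

\subsection{Universal Mixtures}
Call an enumeration \textit{complete} if every member of $\M$ appears in it.
Complete enumerations exist~\citep{ZvonkinLevin1970}.
A \textit{universal mixture} is a mixture over one of them~\citep[Definition 8]{Wood2013}, so the class of universal mixtures is
\begin{equation}
\label{eq:universal}
\Univ_\xi := \bigcup_{\mu\text{ complete}}\C_\mu.
\end{equation}

\subsection{Solomonoff Induction}
\label{sec:solind}
Machines are needed only for Corollary \ref{cor:hsi}.
For a monotone Turing machine $T$, let $P_T(x)$ be the probability that its output begins with $x$ when its input is a stream of fair coin flips.
The \textit{Solomonoff priors}, forming the class $\Univ_M$, are the $P_U$ with $U$ universal by adjunction~\citep[Definition 2]{Wood2013}.
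Theorem 14 of \citet{Wood2013} states that $\Univ_M=\Univ_\xi$ when semimeasures are compared on nonempty strings.

\citet{Young2026} makes all comparisons in this way.
Every operation below is pointwise, so our proofs are the same whether or not the value at $\epsilon$ is ignored.

\section{Joins of Mixtures}

\subsection{Definition}
The \textit{join} of two sets of semimeasures consists of their strict rational averages:
\[
A*B := \{(1-t)a+tb : a\in A,\ b\in B,\ t\in\mathbb{Q}\cap(0,1)\}.
\]
Exchanging $t$ and $1-t$ shows that $A*B=B*A$.
Under this operation, a class of mixtures absorbs the entries of its enumeration:

\begin{lemma}
\label{lm:absorb}
If $S$ is a nonempty set of semimeasures that all appear in $\nu$, then $\C_\nu*S=\C_\nu$.
\end{lemma}
\begin{proof}
Since $\C_\nu*S=\bigcup_{\sigma\in S}\C_\nu*\{\sigma\}$, we may assume that $S=\{\nu_k\}$.
Let $e_k$ be the indicator function of $k$, and for rational $t\in(0,1)$ consider the substitution
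\begin{equation}
\label{eq:affine}
w=(1-t)v+te_k.
\end{equation}
This is a bijection from all weight functions $v$ to the weight functions $w$ with $w(k)>t$.
Indeed, $v$ is positive exactly when $w$ is positive and $w(k)>t$; the bounds on the sums correspond because $1-\sum_i w(i)=(1-t)(1-\sum_i v(i))$; and lower approximations transfer in both directions because $1-t$ is a positive rational.

The functions
\[
(1-t)\sum_i v(i)\nu_i+t\nu_k=\sum_i w(i)\nu_i
\]
are therefore exactly the mixtures that can be written with $w(k)>t$.
Every weight function satisfies $w(k)>t$ for some rational $t\in(0,1)$, so the union over $t$ is $\C_\nu$.
\end{proof}

\subsection{Equivalence of HSI and SolInd}

\begin{theorem}[{\citealp[Theorem 3.1]{Young2026}}]
\label{thm:main}
If an enumeration $\nu$ contains every universal mixture, then $\C_\nu=\Univ_\xi$.
\end{theorem}
\begin{proof}
Let $\mu$ be any complete enumeration.
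The members of $\C_\mu$ appear in $\nu$ by hypothesis.
By \eqref{eq:basic}, the members of $\C_\nu$ appear in $\mu$, and both classes are nonempty.
Lemma \ref{lm:absorb} now gives
\[
\C_\nu=\C_\nu*\C_\mu=\C_\mu*\C_\nu=\C_\mu.
\]
Thus every term of the union \eqref{eq:universal} equals $\C_\nu$.
\end{proof}

To pass to HSI, fix a computable list $\{T_i\}$ of monotone machines that realises every Solomonoff prior; any computable list containing all universal machines will do.
The class $\Univ_\Eta$ of \textit{HSI priors} over this list consists of the sums $\sum_i\Eta(i)P_{T_i}$, where the \textit{hyperprior} $\Eta$ is a weight function.
Also let $\Univ_\Xi$ be the class of mixtures over enumerations whose entries are exactly the universal mixtures; Section \ref{sec:applications} exhibits such an enumeration.
Young's four-way equivalence follows:

\begin{corollary}
\label{cor:hsi}
On nonempty strings, $\Univ_\Xi=\Univ_\xi=\Univ_M=\Univ_\Eta$.
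\end{corollary}
\begin{proof}
The first equality follows from Theorem \ref{thm:main}, and the second is the result quoted in Section \ref{sec:solind}.
Running the $T_i$ on all inputs in parallel shows that $\{P_{T_i}\}$ is an enumeration.
It contains every member of $\Univ_M=\Univ_\xi$, so Theorem \ref{thm:main} gives $\Univ_\Eta=\Univ_\xi$.
\end{proof}

\section{Applications}
\label{sec:applications}
The proof of Theorem \ref{thm:main} is complete, but the same lemma also answers two questions about its hypothesis.
Fix a complete enumeration $\mu$; by the theorem, $\C_\mu=\Univ_\xi$.

\begin{enumerate}
\item \textbf{Enumerating exactly the universal mixtures.}
For any $\xi\in\Univ_\xi$, Lemma \ref{lm:absorb} gives
\[
\Univ_\xi=\Univ_\xi*\{\xi\}\subseteq\M*\{\xi\}\subseteq\M*\Univ_\xi=\Univ_\xi.
\]
The semimeasures $(1-t)\mu_j+t\xi$, for $j\in\mathbb{N}$ and $t\in\mathbb{Q}\cap(0,1)$, therefore enumerate all the universal mixtures and nothing else.
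No test for universality is required.

\item \textbf{Sequences that are not effective.}
The effectiveness of $\nu$ was used only to obtain $\C_\nu\subseteq\M$, and this inclusion is necessary for the conclusion.
Hence, for an \textit{arbitrary} sequence $\nu$ in $\M$ containing every universal mixture,
\[
\C_\nu=\Univ_\xi\quad\Longleftrightarrow\quad\C_\nu\subseteq\M.
\]
The condition on the right can fail.
Take $\nu_{2i}=\mu_i$ and $\nu_{2i-1}=a_i\lambda$, where $\lambda$ is the uniform measure and $a_i\in\{0,1\}$.
With weights $2^{-i}$, distinct sequences $(a_i)$ give distinct mixtures, and these cannot all belong to the countable class $\M$.
\end{enumerate}

\subsection{Limitations}
As in the original proof, we use the existence of an index for a given semimeasure without providing a way to find it.
Corollary \ref{cor:hsi} compares priors on a single sequence, and does not say that two hyperpriors with the same prior respond to a dataset in the same way.

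\section{Related Work}

\subsection{The Original Proof}
The only earlier proof of Theorem \ref{thm:main} that we know of is that of \citet{Young2026}.
For $\C_\nu\subseteq\Univ_\xi$, it deletes a universal mixture from $\nu$, interleaves the remaining entries with the components of that mixture, and weights the resulting enumeration.
For $\Univ_\xi\subseteq\C_\nu$, it subtracts a small multiple of a member of $\C_\nu$ from a universal mixture, renormalises, locates the result in $\nu$, and reweights $\nu$.

The two changes of weights in that second half are instances of \eqref{eq:affine} and its inverse, so the idea of subtracting and renormalising is taken from Young.
Our contribution is the symmetry between $\nu$ and $\mu$, together with the absorption identity that exploits it.
The interleaving construction disappears, and a single bijection replaces three separately defined weight functions.

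\subsection{Reweighting Universal Mixtures}
\citet[Lemma 1]{Leike2015} show, for reinforcement learning environments, that $q\xi+q'\rho$ is a universal mixture whenever $\xi$ is one, $\rho$ is lower-semicomputable, and $q>0$ and $q'\geq0$ are rationals with $q+q'\leq1$.
Their proof contains the forward direction of \eqref{eq:affine}, and gives the inclusion $\C_\nu*S\subseteq\C_\nu$ for complete $\nu$.

\citet[Propositions 2.3 and 2.4 of the arXiv version]{Sterkenburg2017} shows that every Solomonoff prior is a mixture over any prescribed \textit{acceptable} complete enumeration, with weights that can be chosen either to sum to one or to be universal.
He passes between enumerations by a computable permutation of indices, and already moves weight to and from an entry that is itself a mixture.
The proof above needs no computable translation between indices.

\subsection{Convexity}
Lemma \ref{lm:absorb} is an effective analogue of a classical fact: the open segments joining any fixed point of a convex set in $\mathbb{R}^n$ to the points of its relative interior fill exactly that relative interior~\citep[Theorems 6.1 and 6.4]{Rockafellar1970}.
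The displayed equation in the proof of Theorem \ref{thm:main} follows the familiar argument that a commutative operation has at most one absorbing element.

\section{Conclusion}
Two enumerations that contain each other's mixtures have the same mixtures, because both classes equal their join.
An enumeration containing every universal mixture stands in this relation to any complete enumeration.
This proves Young's theorem and, through the correspondence of \citet{Wood2013}, the equivalence of HSI and SolInd.

\end{document}
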